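# SHARP COMPUTATIONAL LIMITS OF VARIANCE MINIMIZATION FOR MONOTONE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Glynn and Kroese showed that the cross-entropy (CE) and variance minimization (VM) parameters agree asymptotically for three sums, and suggested CE as a practical route to the best estimator in a parametric family. We determine the worst-case limits of any such route for lifetimes of monotone systems with $n$ iid components, using their families with one parameter per component. Let the rare event have probability $e^{-L}$, with $n\le\rho L$. A fixed parameter that ignores the system has relative second moment at most $e^{h(\rho)L}$, for an explicit $h(\rho)\in(0,1)$. We prove that no procedure using $e^{o(n)}$ evaluations and exact draws from the zero-variance density can lower this exponent. Unless NP = RP, neither can a polynomial-time algorithm that is given a formula for the system. Both bounds hold even when the VM estimator is asymptotically optimal. If densities outside the family are allowed, a black-box procedure can recover asymptotic optimality when $n=O(L)$, and this range is sharp. Finally, for a single parameter and systems on bounded-degree graphs, we find the exact level at which VM becomes intractable unless NP = RP. CE remains tractable strictly beyond it.

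*Keywords:* variance minimization, cross-entropy, importance sampling, rare-event simulation, monotone system, hardness of approximation.

2020 Mathematics Subject Classification: Primary 65C05; Secondary 68Q17, 90B25

## 1. Introduction

The variance minimization (VM) method selects the importance density of smallest variance in a parametric family. The cross-entropy (CE) method selects the one nearest to the zero-variance density in Kullback–Leibler divergence, which is usually easier. Chan, Glynn and Kroese [7] proved that the two choices agree asymptotically for sums of exponential, Pareto and Weibull variables. They asked how general this is, since agreement would make the minimum variance estimator obtainable in practice.

An example in which CE and VM differ does not settle the practical issue, because another tractable criterion might succeed. We therefore ask how close *any* tractable procedure can come to VM. We keep the families of [7] and replace the sum by the lifetime of a monotone system.

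The answer is a formula that already appears in [7]. Suppose there are $n$ variables, the event has probability $e^{-L}$, and $n\le\rho L$. Give every variable the parameter $1+\rho-\sqrt{1+\rho^2}$, the expression found there for heavy-tailed sums. This choice makes no use of the system. We show that its worst-case variance exponent cannot be improved by a subexponential black-box procedure or, unless NP = RP, by a polynomial-time algorithm. This remains true when the family contains an asymptotically optimal estimator and exact draws from the zero-variance density are available. We also determine the range of $n$ in which leaving the family helps, and we separate the computational complexities of CE and VM for a single parameter.

Sufficient conditions for the efficiency of CE were given in [17] for Markov chains and in [6] for sums. For exponential families the VM objective is convex, a fact exploited in [19]. That a neglected way of reaching the rare event can dominate the variance goes back to Glasserman and Wang [13], and our examples rest on this mechanism. The closest negative results we know are those of Arief et al. [1], who show that such neglect can go undetected in black-box simulation. Those examples concern particular samplers, whereas the bounds below cover every procedure within the stated resources and identify the optimal exponent. Techniques borrowed from complexity theory are credited where they are used.

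Section 2 gives the background and the upper bound. Sections 3 and 4 prove the matching lower bounds. Section 5 allows arbitrary importance densities, and Section 6 treats a single parameter.

## 2. VM and CE Methods for System Lifetimes

Let $X_1,\dots,X_n$ be iid $\mathsf{Exp}(1)$ with joint density $f$. Put $A=\{S(\mathbf X)>\gamma\}$, $\ell=\mathbb P(A)\in(0,1)$ and $L=\log(1/\ell)$. The zero-variance density is $g^*=f\mathbb 1_A/\ell$. The estimator with importance density $g$ has *relative second moment*

$$R(g)=\ell^{-2}\int_A f^2/g .$$

Crude Monte Carlo has $\log R=L$. An estimator is *asymptotically optimal* if $\log R=o(L)$ as $L\to\infty$.

For $\boldsymbol\theta\in(0,\infty)^n$ let $f_{\boldsymbol\theta}(\mathbf x)=\prod_i\theta_ie^{-\theta_ix_i}$, with law $\mathbb P_{\boldsymbol\theta}$. A scalar $\theta$ stands for $(\theta,\dots,\theta)$. We write $R(\boldsymbol\theta)=R(f_{\boldsymbol\theta})$ and $R_{\rm vm}=\inf_{\boldsymbol\theta}R(\boldsymbol\theta)$. The CE parameter is $\theta_{{\rm ce},i}=1/v_i$, where $v_i=\mathbb E[X_i\mid A]$.

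A *monotone system* is a nonempty collection of nonempty subsets of $[n]=\{1,\dots,n\}$, called *path sets*, that is closed under taking supersets. Irrelevant components are allowed. Its lifetime is $S(\mathbf x)=\max_P\min_{i\in P}x_i$, the maximum being over path sets. Thus $S(\mathbf x)>y$ exactly when the set of survivors $W_y=\{i:x_i>y\}$ is a path set. Since $S$ commutes with increasing transformations, the maps $x\mapsto e^x-1$ and $x\mapsto x^{1/\beta}$ carry our results on lifetimes over to the Pareto and Weibull families of [7].

Let $\psi(\theta)=-\log(\theta(2-\theta))$, which is nonnegative and convex on $(0,2)$. Direct calculation gives

$$R(\boldsymbol\theta)=\ell^{-2}\,e^{\sum_i\psi(\theta_i)}\,\mathbb P_{2-\boldsymbol\theta}(A),\qquad \boldsymbol\theta\in(0,2)^n. \tag{1}$$

If $A$ is increasing and some $\theta_i\ge2$, then $R(\boldsymbol\theta)=\infty$. For $\rho>0$ define

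$$h(\rho)=\min_{0<\theta<2}\{\theta+\rho\,\psi(\theta)\}. \tag{2}$$

The minimum is attained at $\theta_\rho=1+\rho-\sqrt{1+\rho^2}\in(0,1)$. The function $h$ is continuous and increases from $0$ to $1$. For example, $h(0.1)\approx0.266$, $h(1)\approx0.774$ and $h(10)\approx0.975$.

The upper bound follows from the classical closure property of distributions with increasing failure rate average [4, 5]. We include the short argument.

**Proposition 2.1.** *If $A$ is increasing and $n\le\rho L$, then $\log R(\theta_\rho)\le h(\rho)L$.*

*Proof.* We claim that $\mathbb P_r(A)\le\mathbb P_1(A)^r$ for $r\ge1$. If $u\ge0$ is nondecreasing, its upper level sets are half-lines, so Minkowski's inequality gives

$$\big(\mathbb E_r u(X_1)^r\big)^{1/r}\le\int_0^\infty\mathbb P_r(u(X_1)>z)^{1/r}\,dz=\mathbb E_1u(X_1).$$

Taking $u(x)=\mathbb P_1(A\mid X_1=x)$ proves the claim by induction on $n$. With $r=2-\theta_\rho$, equation (1) now gives $\log R(\theta_\rho)\le\theta_\rho L+n\psi(\theta_\rho)\le h(\rho)L$. □

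In particular, VM is asymptotically optimal for every increasing event when $n=o(L)$. CE need not be. For $S=\max\{\min(X_1,X_2),\min(X_3,X_4,X_5)\}$ and $\gamma\to\infty$, we have $\ell\sim e^{-2\gamma}$ and $v_3,v_4,v_5\to1$, so (1) gives $R(\boldsymbol\theta_{\rm ce})\ge\ell^{-1/2+o(1)}$. Here the remedy is to twist the second path as well. We next construct systems in which the paths that need twisting cannot be identified.

## 3. Systems Given as a Black Box

A *black-box procedure* is told $n$ and $\gamma$ and may make two kinds of calls:

- evaluate $S$ at any point;
- obtain an exact draw from $f$ conditioned on $S>y$, for any level $y\ge0$.

Calls may be adaptive and randomized, and all other computation is free. The procedure is *subexponential* if it makes at most $N(n)=e^{o(n)}$ calls. When run within this budget, multi-level CE and VM, the screening method [18] and the improved CE method [8] are all of this type.

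We use the following *block systems*. The components are divided into blocks $B_0,\dots,B_m$ of size $t$ and a further set $U$ of size $k$. Each $j\in[m]$ has a *gate* $\mathcal G_j$, an upward closed collection of nonempty subsets of $U$. A set $W$ is a path set if $B_0\subset W$, or if $B_j\subset W$ and $W\cap U\in\mathcal G_j$ for some $j\in[m]$. Let

$$A_0=\{B_0\subset W_\gamma\},\qquad \delta=\mathbb P(A\setminus A_0)/\mathbb P(A_0).$$

If $\delta\le1$, then $e^{-t\gamma}\le\ell\le2e^{-t\gamma}$.

Given $\boldsymbol\theta$, let $b_j$ be the average of $\theta_i$ over $B_j$, and let $r_j=\#\{j'\in[m]:b_{j'}\le b_j\}$. For $\eta\in(0,1)$ put

$$D_\eta(\boldsymbol\theta)=\{j\in[m]:r_j\le(1-\eta)m\}.$$

Considering a member with the largest $b_j$ shows that $|D_\eta(\boldsymbol\theta)|\le(1-\eta)m$.

**Lemma 3.1.** *Let $\gamma\ge1$, $\delta\le1$ and $J\subset[m]$. Suppose that each gate with $j\in J$ contains a set of size at most $s$, and that the other gates contain only sets of size at least $t$. Then*

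$$R_{\rm vm}\le(m+1)(e\gamma)^{(|J|+1)t+k}. \tag{3}$$

*Moreover, every $\boldsymbol\theta$ with $J\not\subset D_\eta(\boldsymbol\theta)$ satisfies*

$$\log R(\boldsymbol\theta)\ge t\gamma\Big[h\Big(\frac{(1-\eta)m}{\gamma}\Big)-\frac{2s}{t}\Big]-\log4. \tag{4}$$

*Proof.* For (3), set $\theta_i=1/\gamma$ on $B_0$, on $U$ and on the blocks indexed by $J$. Set $\theta_i=1$ elsewhere. Then $e^{\sum\psi(\theta_i)}\le\gamma^{(|J|+1)t+k}$.

Under $\mathbb P_{2-\boldsymbol\theta}$, a twisted block survives to time $\gamma$ with probability $e^{t-2t\gamma}$. An untwisted block survives with probability $e^{-t\gamma}$. Its gate independently requires $t$ survivors in $U$, which has probability at most $2^ke^{-t\gamma}$. Hence $\mathbb P_{2-\boldsymbol\theta}(A)\le(m+1)e^{t+k-2t\gamma}$, and (1) gives (3).

For (4), we may assume $\boldsymbol\theta\in(0,2)^n$. Choose $j\in J$ with $r_j>(1-\eta)m$. Let $b\le b_j$ be the average of $\theta_i$ over the $r_j$ blocks counted by $r_j$. Since $\psi$ is nonnegative and convex, $\sum_i\psi(\theta_i)\ge r_jt\,\psi(b)$. Survival of $B_j$ and of a smallest member of $\mathcal G_j$ implies $A$, so

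$$\mathbb P_{2-\boldsymbol\theta}(A)\ge e^{-(2-b)t\gamma-2s\gamma}.$$

By (1), $\log R(\boldsymbol\theta)\ge t\gamma\,[\,b+(r_j/\gamma)\psi(b)\,]-2s\gamma-\log4$. Now apply (2). □

To conceal $J$ we hide a small random set behind a cardinality threshold. This device is familiar from oracle lower bounds in combinatorial optimization; see, for example, [21].

**Lemma 3.2.** *Let $S_0$ be a system with a path set of size $t$, and let $U\subset[n]$. Let $\mathcal B$ consist of $K$ sets of size $t$ disjoint from $U$. Suppose that $B\cup T$ is a path set whenever $B\in\mathcal B$, $T\subset U$ and $|T|\ge|U|/2$. Choose a uniformly random $s$-subset $C$ of $U$, and form $S_C$ by adding all supersets of $B\cup C$, $B\in\mathcal B$, as path sets. Then the runs on $S_0$ and $S_C$ of a procedure making at most $N$ calls can be coupled to agree with probability at least $1-NK2^{-s}$.*

*Proof.* A new path set $W$ must contain a member of $\mathcal B$, and must satisfy $C\subset W$ and $|W\cap U|<|U|/2$. For fixed $W$, the last two conditions hold with probability at most $2^{-s}$.

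Run the procedure on $S_0$ independently of $C$, and couple the other run to it until the first differing answer. If an evaluation at $\mathbf x$ gives different answers, then $W_y$ with $y=S_0(\mathbf x)$ is a new path set. This has probability at most $2^{-s}$.

For a draw at level $y$, and given $C$, the two conditional laws have total variation distance

$$\frac{\mathbb P(S_C>y\ge S_0)}{\mathbb P(S_C>y)}\le\frac{Ke^{-ty}\,\mathbb P(C\subset W_y,\ |W_y\cap U|<|U|/2)}{e^{-ty}}.$$

Its average over $C$ is at most $K2^{-s}$. Use a maximal coupling for each draw and sum over the calls. □

We can now match Proposition 2.1.

**Proposition 3.3.** *Fix $\rho>0$ and a subexponential black-box procedure that returns $\boldsymbol\Theta\in(0,\infty)^n$. There is a sequence of monotone systems and levels with $L\to\infty$, $n\le\rho L$ and $\log R_{\rm vm}=o(L)$, such that*

$$\mathbb P\big(\log R(\boldsymbol\Theta)\le(h(\rho)-\varepsilon)L\big)\to0\qquad\text{for every }\varepsilon>0.$$

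*Proof.* Let $\gamma\to\infty$ through the integers, and put

$$m=\lfloor\rho\gamma\rfloor-4,\quad K=\lceil\sqrt\gamma\,\rceil,\quad\eta=\gamma^{-1/4},\quad t=s\gamma,\quad k=2t.$$

For fixed $\gamma$, the dimension $n=(m+3)t$ is linear in $s$. We may therefore choose an integer $s\ge\gamma$ with $N(n)K2^{-s}\le1/\gamma$.

Let $S_0$ be the block system in which every gate consists of the sets of size at least $t$. Choose a $K$-subset $J$ of $[m]$ and an $s$-subset $C$ of $U$, uniformly and independently. Add the supersets of $C$ to the gates indexed by $J$. For every such choice,

$$\delta\le Ke^{-s\gamma}+m4^te^{-t\gamma}\to0.$$

Thus, for large $\gamma$, we have $t\gamma-\log2\le L\le t\gamma$ and $n\le\rho t\gamma-t\le\rho L$. By (3), $\log R_{\rm vm}=O(t\sqrt\gamma\log\gamma)=o(L)$.

The output on $S_0$ is independent of $J$, so it satisfies $J\subset D_\eta(\boldsymbol\Theta)$ with probability at most $(1-\eta)^K$. Apply Lemma 3.2 for each $J$ and average. It follows that for some fixed $J$ and $C$, the output on the modified system satisfies

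$$\mathbb P\big(J\subset D_\eta(\boldsymbol\Theta)\big)\le e^{-\gamma^{1/4}}+1/\gamma.$$

Outside this event, (4) gives $\log R(\boldsymbol\Theta)\ge(h(\rho)-o(1))L$. □

This bears on screening. In these systems it suffices to twist $o(n)$ parameters, yet no subexponential screening rule can identify them. Leaving a needed block untwisted is costly, and so is twisting every block. Formula (2) is the best compromise.

## 4. Systems Given by a Formula

One might hope to do better by inspecting the system. An *instance* now consists of a list of components, an expression for $S$ built from maxima and minima, an integer $\gamma$, and a distinguished path set $B_0$. As before, $A_0=\{B_0\subset W_\gamma\}$.

We use the hardness of approximating set cover [3] (see also [11]), in its dual form. A *hitting set* of a collection $H$ is a set that meets every member of $H$. For each constant $a$ there is a polynomial-time map from Boolean formulas $\varphi$ to pairs $(H,s_\varphi)$, with $s_\varphi$ a positive integer, having the following property. If $\varphi$ is satisfiable, $H$ has a hitting set of size at most $s_\varphi$. Otherwise every hitting set has size at least $2as_\varphi$.

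**Proposition 4.1.** *Fix $\rho>0$, $\varepsilon\in(0,1)$ and $p\in(0,1]$. Consider instances satisfying*

$$n\le\rho L,\qquad\log R_{\rm vm}\le L^\varepsilon,\qquad\mathbb P(A\setminus A_0\mid A)\le\exp(-L^{1-\varepsilon}). \tag{5}$$

*Suppose that, on every such instance with $L$ sufficiently large, a randomized polynomial-time algorithm returns with probability at least $p$ a vector $\boldsymbol\theta$ with $\log R(\boldsymbol\theta)\le(h(\rho)-\varepsilon)L$. Then* NP = RP. *If the algorithm is deterministic, then* P = NP.

*Proof.* Decreasing $\rho$ slightly and halving $\varepsilon$, we may assume that $\rho$ is rational. Choose a rational $\eta\in(0,1)$ and positive integers $a,K$ such that

$$h((1-\eta)\rho)-4/a>h(\rho)-\varepsilon,\qquad(1-\eta)^K\le p/4. \tag{6}$$

We shall decide whether a given long formula $\varphi$ is satisfiable.

*Normalization.* Let $q\ge|\varphi|$ be a polynomial in $|\varphi|$ that bounds $s_{\varphi'}$ and the size of the ground set for all formulas $\varphi'$ no longer than $\varphi$. For each such formula, take $\lfloor q/s_{\varphi'}\rfloor$ disjoint copies of its collection and add one new singleton. We obtain a nonempty collection on a common ground set $U$ of size $k=q^2+1$. Its smallest hitting set has size at most $s=2q$ if $\varphi'$ is satisfiable, and at least $t=aq$ otherwise. Put

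$$\gamma=q^{\lceil3/\varepsilon\rceil},\qquad m=\lfloor\rho\gamma\rfloor-k-2.$$

*Encoding a list.* Suppose we have $m^K$ such formulas $\varphi_I$, indexed by tuples $I\in[m]^K$, with collections $H_I$. Let $\mathcal G_j$ consist of the subsets of $U$ that hit $H_I$ for some tuple $I$ containing $j$. The resulting block system has the polynomial-size expression

$$S(\mathbf x)=\max\Big\{\min_{i\in B_0}x_i,\ \max_I\max_{j\in I}\min\Big(\min_{i\in B_j}x_i,\ \min_{E\in H_I}\max_{u\in E}x_u\Big)\Big\}.$$

Every gate needs a survivor in $U$, so $\delta\le mke^{-\gamma}\le e^{-\gamma/2}$ for large $q$. Hence $L=aq\gamma+O(1)$ and $n\le\rho t\gamma-t\le\rho L$. Also $L^{1-\varepsilon}=o(\gamma)$, which gives the last condition in (5).

Suppose that exactly one formula $\varphi_{I^*}$ is satisfiable. Then Lemma 3.1 applies with $J$ the set of entries of $I^*$. By (3), $\log R_{\rm vm}=O(q^2\log q)=o(L^\varepsilon)$, so all of (5) holds. Since $m/\gamma\to\rho$ and $2s/t=4/a$, it follows from (4) and (6) that every successful output satisfies $J\subset D_\eta(\boldsymbol\theta)$.

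*Shortening the list.* Run the algorithm $q$ times independently, enforcing its time bound and replacing invalid outputs by $(1,\dots,1)$. In each run, give one vote to every tuple whose entries all lie in $D_\eta(\boldsymbol\theta)$. Delete a formula whose tuple has the fewest votes.

By (6), each run votes for at most a fraction $p/4$ of the tuples. The deleted tuple therefore has at most $pq/4$ votes. If $\varphi_{I^*}$ is the only satisfiable formula, each run votes for $I^*$ with probability at least $p$. By Chernoff's bound, it is deleted with probability at most $e^{-pq/8}$. If two or more formulas are satisfiable, one remains whichever is deleted.

*Deciding satisfiability.* We prune the tree of partial assignments, in the manner of Fortune [12] and Mahaney [16]. Start with the list $(\varphi)$. For each variable in turn, replace every formula by its two restrictions. Then, while the list has at least $m^K$ members, apply the deletion step to $m^K$ of them. Once all variables are assigned, accept if a true formula remains.

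There are polynomially many deletions. An unsatisfiable $\varphi$ is never accepted, and a satisfiable one is accepted with probability $1-o(1)$. Hence NP = RP. With a deterministic algorithm $I^*$ receives every vote, and the decision procedure is deterministic and exact. □

By the last condition in (5), $g^*$ is within total variation distance $\exp(-L^{1-\varepsilon})$ of a known product law: add $\gamma$ to the coordinates in $B_0$ and leave the others unchanged. Our instances have size polynomial in $L$, so the reduction can simulate polynomially many draws from $g^*$ with negligible error. The proposition thus holds also for algorithms supplied with such draws.

## 5. Importance Densities Outside the Family

For bounded $n/L$, the obstacle lies in having to select one member of the family. The CE parameter contains enough information to build an efficient density outside it. Protecting an estimator with heavier tails or mixtures is an old idea [14]. The next result compares one such density with the VM optimum.

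**Proposition 5.1.** *For any event $A$ and any $\kappa>0$, the density*

$$g_\kappa(\mathbf x)=\prod_{i=1}^n\frac1{v_i}\Big(1+\frac{x_i}{\kappa v_i}\Big)^{-1-\kappa}$$

*satisfies*

$$\log R(g_\kappa)\le(1+\kappa)\log R_{\rm vm}+\frac n{2\kappa}.$$

*In particular, if $L\to\infty$, $n=O(L)$ and $\log R_{\rm vm}=o(L)$, then $\bar g=\sum_{\kappa=1}^\infty g_\kappa/(\kappa(\kappa+1))$ is asymptotically optimal.*

*Proof.* Let $d(y)=y-1-\log y$, and take $\boldsymbol\theta$ with $R(\boldsymbol\theta)<\infty$. By Jensen's inequality and the nonnegativity of the Kullback–Leibler divergence,

$$\log R(\boldsymbol\theta)\ge\int g^*\log\frac{g^*}{f_{\boldsymbol\theta}}\ge\int g^*\log\frac{f_{\boldsymbol\theta_{\rm ce}}}{f_{\boldsymbol\theta}}=\sum_id(\theta_iv_i).$$

For $z\ge0$, maximizing over $y>0$ gives

$$ye^{-yz-\kappa d(y)}\le e^{-1}\Big(\frac{1+\kappa}{z+\kappa}\Big)^{1+\kappa}\le e^{1/(2\kappa)}\Big(1+\frac z\kappa\Big)^{-1-\kappa}.$$

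The second inequality uses $(1+u)\log(1+u)\le u+u^2/2$ with $u=1/\kappa$. Set $y=\theta_iv_i$ and $z=x_i/v_i$, and multiply over $i$. This yields $f_{\boldsymbol\theta}\le R(\boldsymbol\theta)^\kappa e^{n/(2\kappa)}g_\kappa$, and therefore $R(g_\kappa)\le R(\boldsymbol\theta)^{1+\kappa}e^{n/(2\kappa)}$. Take the infimum over $\boldsymbol\theta$.

For the last assertion, use $R(\bar g)\le\kappa(\kappa+1)R(g_\kappa)$, and let first $L$ and then $\kappa$ tend to infinity. □

For increasing events, polynomially many draws suffice to implement this. Indeed $v_i\ge1$, and $\mathbb E[X_i^2\mid A]\le(L+2)^2$ because $\mathbb P(X_i>y\mid A)\le e^{L-y}$. By Chebyshev's inequality, $n^4(L+2)^2$ draws from $g^*$ estimate every $v_i$ to relative error $1/n$ with probability at least $1-1/n$. For $n\ge2$ and $\kappa\ge1$, such errors change $\log g_\kappa$ by $O(\kappa)$, uniformly in $\mathbf x$.

The condition $n=O(L)$ cannot be relaxed. Beyond it, even the exponent of crude Monte Carlo is unbeatable in the worst case.

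**Proposition 5.2.** *Let $\omega(L)\to\infty$, and fix a subexponential black-box procedure that returns an arbitrary density $G$. There is a sequence of monotone systems and levels with $L\to\infty$, $n\le\omega(L)L$ and $\log R_{\rm vm}=o(L)$, such that*

$$\mathbb P\big(\log R(G)\le(1-\varepsilon)L\big)\to0\qquad\text{for every }\varepsilon>0.$$

*Proof.* Let $m\to\infty$, $\gamma=\log m$ and $t=sm$. Divide the components into $B_0$ of size $t$, $U$ of size $4t$, and a set $V$ consisting of $t$ groups of size $m$. The path sets of $S_0$ are those containing $B_0$ or at least $2t$ members of $U$.

Choose $B\subset V$ by taking one uniformly random member of each group, and independently choose a uniform $s$-subset $C$ of $U$. Add the supersets of $B\cup C$ as path sets. For large $m$ we have $m^{-t}\le\ell\le2m^{-t}$. For fixed $m$, both $n$ and $L$ grow linearly in $s$. Choose $s$ so large that $N(n)2^{-s}\le1/m$ and $n\le\omega(L)L$.

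Taking $\theta_i=1/\gamma$ on $B_0\cup B\cup U$ and $\theta_i=1$ elsewhere, (1) gives

$$R_{\rm vm}\le\gamma^{6t}(2e^t+16^t)=e^{o(L)}.$$

The $m^t$ events $E_B=\{W_\gamma\cap V=B\}$ are disjoint, and the output on $S_0$ is independent of $B$. By Markov's inequality, that output satisfies $\int_{E_B}G\le e^tm^{-t}$ with probability at least $1-e^{-t}$. By Lemma 3.2, there are fixed $B$ and $C$ for which the output on the modified system does so with probability at least $1-e^{-t}-1/m$.

The event $E=E_B\cap\{C\subset W_\gamma\}$ lies in $A$, and

$$\mathbb P(E)=m^{-t-s}(1-1/m)^{(m-1)t}\ge e^{-t}m^{-t-s}.$$

Whenever $\int_{E_B}G\le e^tm^{-t}$, the Cauchy–Schwarz inequality gives

$$R(G)\ge\frac{\mathbb P(E)^2}{\ell^2\int_EG}\ge\tfrac14e^{-3t}m^{t-2s}=e^{(1-o(1))L}.\qquad\square$$

## 6. Systems on Bounded-Degree Graphs

In the three examples of [7], all variables share one parameter. We now show that VM can be harder than CE in that case too.

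Place the components on the vertices of an $n$-vertex graph $G$ with at least one edge and maximum degree at most $\Delta$, where $\Delta\ge3$. The system fails once two adjacent components have failed, so

$$S_G(\mathbf x)=\min_{ij\in E(G)}\max(x_i,x_j).$$

Let $Z_G(\lambda)=\sum_I\lambda^{|I|}$, summed over the independent sets of $G$. The system works exactly when its failed components form an independent set. Therefore

$$\mathbb P(S_G>y)=e^{-n\Lambda_G(y)},\qquad\Lambda_G(y)=y-n^{-1}\log Z_G(e^y-1).$$

Put $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. We use two known results.

- (Weitz [22].) For fixed $\lambda_0<\lambda_c$ and all $\lambda\le\lambda_0$, one can compute $Z_G(\lambda)$ within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.
- (Sly and Sun [20], Theorem 1 in the strong form stated after Theorem 2.) For fixed $\lambda>\lambda_c$ there is $c_0>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $Z_H(\lambda)$ within a factor $e^{c_0|H|}$ on $\Delta$-regular graphs $H$. Here $|H|$ is the number of vertices.

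Define

$$\gamma_c=\log(1+\lambda_c),\qquad\sigma=\frac{\Delta\lambda_c}{1+(\Delta+1)\lambda_c},\qquad\gamma_*=\frac{\gamma_c}2\Big(1+\frac1{1+\sigma\gamma_c}\Big)<\gamma_c.$$

For $\Delta=3$ we have $\gamma_*\approx1.181$ and $\gamma_c\approx1.609$. The proof below uses an extremal property of cliques due to Cutler and Radcliffe [9]. Turning this property into a computational threshold by padding with cliques is an idea of Davies and Perkins [10].

**Proposition 6.1.** *Fix $\Delta\ge3$ and a rational $\gamma\in(0,\gamma_c)$, and restrict the family to a common parameter $\theta$.*

(a) *Both $\ell$ and $\theta_{\rm ce}$ can be computed within a factor $1+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

(b) *If $\gamma<\gamma_*$, a parameter with $R(\theta)\le(1+\varepsilon)\min R$ can also be found in such time.*

(c) *If $\gamma>\gamma_*$, there is $\xi>0$ such that, unless* NP = RP, *no randomized polynomial-time algorithm finds, for every $G$ and with probability at least $3/4$, a parameter with $R(\theta)\le e^{\xi n}\min R$.*

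*Proof.* Put $y=(2-\theta)\gamma$. By (1) and scaling, $n^{-1}\log R(\theta)$ equals, up to a term free of $y$,

$$F_G(y)=-\log(2\gamma-y)-\log y-\Lambda_G(y),\qquad0<y<2\gamma.$$

The function

$$-\log y-\Lambda_G(y)=n^{-1}\log\int_{S_G>1}e^{-y\sum_ix_i}\,d\mathbf x \tag{7}$$

is convex. Thus $F_G''\ge1/(4\gamma^2)$, and the unique minimizer $y_G$ solves

$$\frac1{2\gamma-y}-\frac1y=\Lambda_G'(y). \tag{8}$$

Write $\lambda=e^y-1$, and let $N[v]$ consist of $v$ and its neighbours. Then

$$\Lambda_G'(y)=1-\frac{1+\lambda}{n}\sum_v\frac{Z_{G-N[v]}(\lambda)}{Z_G(\lambda)}. \tag{9}$$

Choose an independent set $I$ with probability proportional to $\lambda^{|I|}$. The right side of (9) is the expected fraction of vertices having a neighbour in $I$. It is therefore nonnegative, and at most $\Delta\,\mathbb E|I|/n=\Delta(1-\Lambda_G')\lambda/(1+\lambda)$. Writing $Q$ for the complete graph on $\Delta+1$ vertices, we obtain

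$$0\le\Lambda_G'(y)\le\frac{\Delta\lambda}{1+(\Delta+1)\lambda}=\Lambda_Q'(y)<1. \tag{10}$$

Consequently $\gamma\le y_G\le y_Q<2\gamma$. If $2\gamma\le\gamma_c$, then $\gamma<\gamma_*$ and $y_Q<\gamma_c$. Otherwise, evaluating $F_Q'$ at $\gamma_c$ shows that $y_Q-\gamma_c$ has the sign of $\gamma-\gamma_*$.

(a) Differentiating (7) gives $1/\theta_{\rm ce}=\mathbb E[n^{-1}\sum_iX_i\mid A]=1+\gamma\Lambda_G'(\gamma)$. Since $\gamma<\gamma_c$, Weitz's algorithm approximates $\ell$ and every term in (9).

(b) Here $y_Q<\gamma_c$. On $[\gamma,y_Q]$ the functions $F_G$ are uniformly Lipschitz. Use Weitz's algorithm to evaluate $F_G$ to accuracy $O(\varepsilon/n)$ on a grid of mesh $O(\varepsilon/n)$, and return the best point.

(c) Here $y_Q>\gamma_c$. Fix $y^\circ\in(\gamma_c,y_Q)$ with $e^{y^\circ}-1$ rational, and let $c_0$ be the Sly–Sun constant at this value. Given a $\Delta$-regular graph $H$, we use the supposed algorithm to approximate $\Lambda_H(y^\circ)$ within $c_0$. Let $M$ be a large constant integer and set $\xi=M^{-4}$. Implied constants below depend only on $\gamma$ and $\Delta$.

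For $0\le j<M$, let $G_j$ be the disjoint union of $\Delta+1$ copies of $H$, of $j|H|$ copies of $Q$, and of $(M-1-j)(\Delta+1)|H|$ isolated vertices. Then

$$\Lambda_{G_j}=(\Lambda_H+j\Lambda_Q)/M.$$

Write $y_j=y_{G_j}$. By strong convexity, changing $\Lambda'$ by at most $1/M$ moves the solution of (8) by at most $4\gamma^2/M$. Hence, by (10), consecutive terms of $\gamma,y_0,\dots,y_{M-1},y_Q$ differ by $O(1/M)$.

Run the algorithm on each $G_j$. Again by strong convexity, a successful run determines $y_j$ within $O(\sqrt\xi)=O(M^{-2})$. Taking medians of repeated runs, we achieve this for all $j$ with probability at least $3/4$. Equation (8) reads

$$\Lambda_H'(y_j)=M\Big(\frac1{2\gamma-y_j}-\frac1{y_j}\Big)-j\Lambda_Q'(y_j).$$

The right side is a known function of $y_j$ with Lipschitz constant $O(M)$ near $[\gamma,y_Q]$. We thus learn the value of $u(y)=1/y+\Lambda_H'(y)$ at every $y_j$, within $O(1/M)$.

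By (7) and (10), $u$ is decreasing and takes values in $(0,1+1/\gamma]$ for $y\ge\gamma$. A Riemann sum on the estimated points therefore determines

$$\int_\gamma^{y^\circ}u(y)\,dy=\log(y^\circ/\gamma)+\Lambda_H(y^\circ)-\Lambda_H(\gamma)$$

within $O(1/M)$. Weitz's algorithm supplies $\Lambda_H(\gamma)$. For large enough $M$ we obtain $\Lambda_H(y^\circ)$ within $c_0$, so NP = RP. □

The proof shows where the separation comes from. CE needs the hazard rate of the system at time $\gamma$. By (8), VM needs it at the later time $(2-\theta_{\rm vm})\gamma$, so VM meets the phase transition first.

## 7. Concluding Remarks and Future Research

For monotone systems with $n\le\rho L$, no subexponential black-box method and, unless NP = RP, no polynomial-time method has a better worst-case exponent within the family than the constant parameter $\theta_\rho$. The practical conclusion suggested in [7] therefore cannot be extended to this class by refining CE or by replacing it with another tractable criterion. For $n=O(L)$, asymptotic optimality can instead be recovered by giving the CE density Pareto tails.

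These are worst-case statements about variance, and they do not affect the results of [7] for sums. The hidden paths in Sections 3–5 contribute negligibly to $\ell$, so our bounds do not rule out estimates that are accurate with high probability; see [2] for this distinction. Two questions remain open. One is whether Proposition 5.2 has an analogue for systems given by a formula. The other is where the threshold of Proposition 6.1 lies when each vertex has its own parameter.
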